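# ALIGNMENT OF CURVES BY DYNAMIC TIME WARPING: A SHORT PROOF FOR EXACT FITS AND A COUNTEREXAMPLE IN GENERAL

Claude

*Autonomous unpublished manuscript*

> Wang and Gasser (1997) stated a theorem on the bias and asymptotic normality of the shift function estimated by dynamic time warping. We show that it is false in general. When the optimal weight in their cost is 0 or 1, we prove all of its conclusions, in stronger form, by clipping the estimate against a cone. This proof assumes a locally unique optimum, bounded fourth moments, no boundary effects and bandwidths of the exact stated orders. For a weight strictly between 0 and 1 we give a polynomial counterexample. In that case, under global nondegeneracy, we also prove a corrected theorem for an equidistant design, a smoother kernel and larger bandwidths.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Curves, shift functions, dynamic time warping, kernel estimation, comparison principle.

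## 1. Introduction

Curves recorded on different subjects often show the same features at different times. Dynamic time warping, which comes from speech recognition [Sakoe and Chiba (1978)], removes such differences by minimizing a cost over monotone changes of time. Wang and Gasser (1997), cited below as WG, developed it as an automatic alternative to the landmark method of Kneip and Gasser (1992). Their cost compares both the curves and their derivatives, and a scalar weight $\alpha$ balances the two comparisons. Their main result, Theorem 4.1 there, asserts bias bounds and a normal limit for the estimated shift and weight. We call it Theorem WG.

Our aim is a simpler proof of this theorem. The aim cannot be met in full, because the theorem is false. What is true depends on the optimal weight $\bar\alpha$. Throughout we assume bounded fourth moments and a design that avoids boundary effects, and we read the bandwidths of WG as exact orders.

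1. If $\bar\alpha\in\{0,1\}$ and the optimum is locally unique, every conclusion holds. These are the weights WG obtain for their shape-invariant and nonlinear shift models. The proof needs no linearization and no central limit theorem.
2. If $0<\bar\alpha<1$, the asserted limit law fails, even for polynomials with a unique nondegenerate optimum.
3. If $0<\bar\alpha<1$ and the optimum is globally nondegenerate, Gaussian errors give tails too light for a nondegenerate normal limit. Larger bandwidths, with an equidistant design and a smoother kernel, give the bias bound and a normal limit with a different covariance.

For $0<\bar\alpha<1$ we neither prove nor refute the pointwise bias bound for the shift at the original bandwidths. We obtain it only after averaging over time, and only under global nondegeneracy.

The closest earlier argument is that of WG, which expands the cost through three Fréchet derivatives and imports a lemma of Kneip and Gasser (1992). We use none of these lemmas, and we know of no other proof or correction. Wang and Gasser (1999) extend the method to samples of curves, and Wu (2026) proves noise-free consistency for a different penalty.

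Our main device, replacing a minimizer by its minimum with a barrier, is classical in the calculus of variations; see Mariconda and Treu (2002) and, for gradient constraints, Abdel Hamid et al. (2026). We also use the du Bois-Reymond form of Euler's equation. The delicate role of the bandwidth $n^{-1/7}$ is familiar from mode estimation [Eddy (1980), Romano (1988)], and our tail bound adapts the peeling idea of Kim and Pollard (1990).

Section 2 describes the variational problem and Section 3 solves it for a polynomial model. The asymptotic results are in Section 4, with proofs in the Appendix. The short proof for $\bar\alpha\in\{0,1\}$ is in Sections A.1 and A.2.

## 2. Dynamic time warping

We align a nonconstant curve $g$ on a compact interval $J$ to a nonconstant curve $f$ on $[0,1]$. Let $\|\cdot\|$ be the supremum norm on the relevant interval. For $\nu=0,1$ put

$$q_\nu(x)=\frac{g^{(\nu)}(x)}{\|g^{(\nu)}\|},\qquad e_\nu(s,x)=q_\nu(x)-\frac{f^{(\nu)}(s)}{\|f^{(\nu)}\|},\qquad F(s,x,\alpha)=\alpha^2e_0^2+(1-\alpha)^2e_1^2 .$$

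The cost of WG is

$$C(u,\alpha)=\int_0^1\big[F(s,u(s),\alpha)+\phi(u'(s))\big]\,ds. \tag{1}$$

The penalty $\phi\ge0$ is convex. It is smooth on $(\delta,M)$, where $\delta>0$, and vanishes on $[\delta+r,M-r]$. It tends to infinity at $\delta$ and $M$ and is infinite outside $(\delta,M)$.

We minimize over $\alpha\in[0,1]$ and absolutely continuous $u:[0,1]\to J$. WG use $C^1$ functions, but their existence proof treats a bounded set of such functions as compact in the $C^1$ norm, which it is not. Section A.1 shows that minimizers exist in our class and include any $C^1$ minimizer.

Write $P_\nu(u)=\int_0^1e_\nu(s,u(s))^2\,ds$. The cost is quadratic in $\alpha$, and every minimizer satisfies

$$\alpha P_0(u)=(1-\alpha)P_1(u). \tag{2}$$

Thus a weight of 0 or 1 means that the normalized derivatives or the normalized curves are fitted exactly.

Let $(\bar u,\bar\alpha)$ be a minimizer and fix $t\in(0,1)$. Let $A(s)=(A_{ij}(s))$ be the Hessian of $F$ in $(x,\alpha)$ at $(s,\bar u(s),\bar\alpha)$. WG assume the following.

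**(i)** $f,g\in C^4(\mathbf R)$, $\bar u\in C^1$, and $\delta+r<\bar u'<M-r$ on $[0,1]$.

**(ii)** $A(t)$ is invertible.

They speak of *the* optimal shift function. Some uniqueness is indispensable, since an estimator cannot be asymptotically unbiased for two different values. We use one of two conditions.

**(U)** Every minimizer has weight $\bar\alpha$ and agrees with $\bar u$ on a fixed neighborhood of $t$.

**(G)** The minimizer is unique, $0<\bar\alpha<1$, $\bar u$ takes values in the interior of $J$, $A_{11}>0$ on $[0,1]$, and $S=\int_0^1(A_{22}-A_{12}^2/A_{11})\,ds>0$.

The last two requirements hold if $A(s)$ is positive definite for all $s$.

## 3. Alignment for a polynomial model

Take $J=[0,1]$ and any penalty with $\delta+r\le1/12$ and $M-r\ge1/2$. For small $\omega>0$ let

$$f(s)=-\frac1\omega-\frac{s^2}2,\qquad g(x)=\frac1\omega+x+\frac{\omega(x-1)^3}3. \tag{3}$$

Then

$$e_0=\frac{1+\omega x+\omega^2(x-1)^3/3}{1+\omega}+\frac{1+\omega s^2/2}{1+\omega/2},\qquad e_1=\frac{1+\omega(x-1)^2}{1+\omega}+s .$$

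Hence, uniformly and together with derivatives, $e_0=2+O(\omega)$, $e_1=1+s+O(\omega)$ and

$$F_x=4\omega\big[\alpha^2+(1-\alpha)^2(1+s)(x-1)\big]+O(\omega^2).$$

First omit the penalty. For every $u$ we have $P_0=4+O(\omega)$ and $P_1=7/3+O(\omega)$, so the best weight is $7/19+O(\omega)$. We may therefore restrict $\alpha$ to $[1/3,2/5]$. There $F_{xx}\asymp\omega$, $F_{x\alpha}=O(\omega)$ and $F_{\alpha\alpha}\asymp1$, so the Hessian of $F$ is positive definite.

For each such $\alpha$, the function $F(s,\cdot,\alpha)$ is minimized at an interior zero of $F_x$, which depends smoothly on $(s,\alpha)$. The integral of the minimum is strictly convex in $\alpha$. So the unpenalized problem has exactly one solution, and

$$\bar\alpha=\frac7{19}+O(\omega),\qquad \bar u(s)=1-\frac{49}{144(1+s)}+O(\omega)\quad\text{in }C^1 .$$

For small $\omega$ the slope of $\bar u$ lies in $(1/12,1/2)$, where the penalty vanishes. This pair is therefore the unique minimizer of (1). Conditions (i), (ii), (U) and (G) hold at every $t$, and

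$$A_{11}=4\Big(\frac{12}{19}\Big)^2(1+t)\,\omega+O(\omega^2),\quad A_{12}=\frac{14}3\,\omega+O(\omega^2),\quad A_{22}=2\big[4+(1+t)^2\big]+O(\omega). \tag{4}$$

## 4. Estimation and asymptotics

Each curve is observed at $O(n)$ fixed points, one in each cell of a partition of mesh $O(1/n)$. The partitioned interval contains $[0,1]$, respectively $J$, in its interior. The errors are independent and centered, with uniformly bounded fourth moments. Those of $g$ have variance $\sigma^2>0$.

Let $Y$ be the step function that equals the observation of $g$ on each cell. As in WG, estimate $g^{(\nu)}$ by

$$\hat g_\nu(x)=b_\nu^{-\nu-1}\int Y(y)K_\nu\Big(\frac{x-y}{b_\nu}\Big)\,dy,\qquad \nu=0,1,$$

and define $\hat f_\nu$ likewise. The kernel $K_\nu$ is Lipschitz on $\mathbf R$ and supported in $[-1,1]$, with $\int y^jK_\nu(y)\,dy=(-1)^\nu 1\{j=\nu\}$ for $0\le j\le\nu+1$. The bandwidth condition is

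**(iii)** $b_0\asymp n^{-1/5}$ and $b_1\asymp n^{-1/7}$.

A hat on $q_\nu,e_\nu,F,P_\nu$ or $C$ means that these estimates are substituted, with $0/0=0$. Let $(\hat u,\hat\alpha)$ be any measurable choice of minimizer of $\hat C$. Put $T_n=(\hat u(t),\hat\alpha)$ and $\bar T=(\bar u(t),\bar\alpha)$.

Under (i)–(iii), Theorem WG makes three assertions.

**(a)** $ET_n-\bar T$ is $O(b_1^2)+o\big((nb_1^3)^{-1/2}\log^2n\big)$ if $\bar\alpha\ne1$, and $O(b_0^2)+o\big((nb_0)^{-1/2}\log^2n\big)$ if $\bar\alpha=1$.

**(b)** If $\bar\alpha\neq1$, then $\sqrt{nb_1^5}\,(T_n-ET_n)\Rightarrow N\big(0,A(t)^{-1}\operatorname{diag}(V,0)A(t)^{-1}\big)$, where

$$V=4(1-\bar\alpha)^2\sigma^2e_1(t,\bar u(t))^2\,\|g'\|^{-2}\int (K_1')^2 .$$

**(c)** If $\bar\alpha=1$, the same holds with the factor $\sqrt{nb_0^3}$ and with $V_1=4\sigma^2e_0(t,\bar u(t))^2\|g\|^{-2}\int(K_0')^2$ in place of $V$.

A zero covariance means convergence to zero in probability.

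**THEOREM 4.1.** *Assume* (i)–(iii), (U) *and* $\bar\alpha\in\{0,1\}$. *Then*

$$E|T_n-\bar T|=\begin{cases}O(n^{-2/5}\sqrt{\log n}),&\bar\alpha=1,\\ O(n^{-2/7}\sqrt{\log n}),&\bar\alpha=0.\end{cases}$$

*Moreover $V_1=0$ in the first case and $V=0$ in the second, and all assertions of Theorem WG hold.*

**THEOREM 4.2.** *For the curves* (3) *with $\omega$ small, conditions* (i), (ii), (U) *and* (G) *hold at every $t$, but assertion* (b) *fails at $t=1/4$ or at $t=3/4$.*

PROOF. The asserted limiting variance of $\sqrt{nb_1^5}(\hat\alpha-E\hat\alpha)$ is $V(A_{12}/\det A)^2$. By (4) and $e_1=1+t+O(\omega)$, it equals

$$\frac{k}{[4+(1+t)^2]^2}+O(\omega),$$

where $k>0$ depends on neither $t$ nor $\omega$. It therefore differs at the two points. But $\hat\alpha$ does not depend on $t$. □

This contradiction does not depend on the bandwidths, the error law or the way the estimator is defined. The next result shows that changing the covariance alone is not a remedy.

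**THEOREM 4.3.** *Assume* (i), (iii) *and* (G).

1. *We have $E\|\hat u-\bar u\|=O(n^{-1/7}\sqrt{\log n})$ and, for each $\psi\in C^1[0,1]$,*
$$E|\hat\alpha-\bar\alpha|+E\Big|\int_0^1\psi\,(\hat u-\bar u)\,ds\Big|=O(n^{-2/7}\log n).$$
2. *If $V=0$, then $E|T_n-\bar T|=O(n^{-1/5}\sqrt{\log n})$. In particular $\sqrt{nb_1^5}(T_n-ET_n)\to0$ in probability.*
3. *If the errors are Gaussian, there are constants $L,c>0$ such that*
$$\limsup_n P\big(|\hat u(t)-\bar u(t)|\ge xb_1\big)\le Le^{-cx^4},\qquad x\ge1 .$$
*Hence $\sqrt{nb_1^5}\,\hat u(t)$ has no nondegenerate normal limit under any deterministic centering.*

**THEOREM 4.4.** *Assume* (i) *and* (G). *Let the cells have length $1/n$, let $K_1'$ be Lipschitz on $\mathbf R$, and take $b_0=b_1=b\asymp n^{-\rho}$ with $1/9<\rho<1/8$. Then $ET_n-\bar T=O(b^2)$ and*

$$\sqrt{nb^5}\,(T_n-ET_n)\Rightarrow N\Big(0,\operatorname{diag}\Big(\frac{(1-\bar\alpha)^2V}{A_{11}(t)^2},\,0\Big)\Big).$$

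REMARKS. (a) Two steps in the proof of WG fail. Their equation (18) treats stationarity in the scalar $\alpha$ as a pointwise condition, although it is only the integral condition (2). Later, $\hat u$ is replaced by $\bar u$ inside $\hat g_1'$. Under (iii) that displacement can be as large as the bandwidth, and then its effect is not of lower order.

(b) WG list only two moments of the errors. Their proof, however, imports sup-norm bounds that two moments do not give, because a single large error can dominate the supremum. This is why we assume four.

(c) WG do not discuss boundary effects. The proof of Theorem 4.1 uses the smoother only through (6) below. It applies equally to any $C^1$ boundary-corrected smoother that satisfies those bounds.

## APPENDIX

## Proofs

### A.1. Preliminaries

We write $L$ and $c$ for large and small positive constants, and put $h=\hat u-\bar u$ and $\beta=\hat\alpha-\bar\alpha$. By (i), there is $\kappa\in(0,1)$ such that $\phi$ vanishes within distance $\kappa$ of every value of $\bar u'$.

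*Existence.* Functions of finite cost are $M$-Lipschitz, so they form a relatively compact set under uniform convergence. The cost is lower semicontinuous because $\phi$ is convex and lower semicontinuous. Hence $C$ and $\hat C$ have minimizers.

The infimum over $C^1$ is the same. Given $u$ of finite cost, let $u_\theta(s)$ be its average over $[(1-\theta^2)s,(1-\theta^2)s+\theta^2]$, and let $a(s)$ be the average of $u'$ there. The $C^1$ function $(1-\theta)u_\theta+\theta\bar u$ tends uniformly to $u$ as $\theta\to0$. Its slope is $(1-\theta)a+\theta(\bar u'+O(\theta))$. By Jensen's inequality its penalty is at most $(1-\theta)(1-\theta^2)^{-1}\int\phi(u')\le\int\phi(u')$.

*Smoothing errors.* Put

$$z_\nu=\hat g_\nu-g^{(\nu)},\qquad D_\nu=\|\hat f_\nu-f^{(\nu)}\|+\|z_\nu\|,\qquad D=D_0+D_1+\|z_0'\|+\|z_1'\| .$$

The following bound is standard, and we include its proof.

**LEMMA A.1.** *Let $\nu,k\in\{0,1\}$ and $b=b_\nu\to0$ with $nb^4\ge1$. Then $\|Ez_\nu^{(k)}\|=O(b^2)$ and*

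$$\big(E\|z_\nu^{(k)}\|^4\big)^{1/4}=O\Big(b^2+\sqrt{\log n/(nb^{2\nu+2k+1})}\Big). \tag{5}$$

*The same holds for $f$. If $K_1'$ is Lipschitz,* (5) *also holds for $\nu=1$, $k=2$, with $b$ in place of the term $b^2$.*

PROOF. Since $EY=g+O(1/n)$, Taylor's formula bounds the mean by $O(b^2+n^{-1}b^{-\nu-k})$, or by $O(b+n^{-1}b^{-3})$ when $k=2$. The centered part is

$$b^{-\nu-k-1}\sum_jw_j(x)\varepsilon_j,\qquad w_j(x)=\int_{\text{cell }j}K_\nu^{(k)}\Big(\frac{x-y}b\Big)\,dy,$$

where the $\varepsilon_j$ are the errors. The $w_j$ are uniformly Lipschitz, and $|w_j|\le Ld_j$, where $d_j$ is the length of cell $j$. Restricting $x$ to a grid of mesh $n^{-2}$ changes the supremum of the sum by $O(1/n)$ in $L^4$.

Choose intervals of length $4b$ with bounded overlap, so that the cells meeting any window $[x-b,x+b]$ lie in one of them. Let $W_i$ be the sum of $d_j^2\varepsilon_j^2$ over the cells in the $i$th interval. Then $EW_i=O(b/n)$ and $\sum_i\operatorname{Var}W_i=O(n^{-3})$, so $E\max_iW_i^2=O(b^2/n^2)$. Symmetrize with random signs, and apply Hoeffding's inequality and a union bound conditionally on the errors. This gives

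$$E\max_x\Big|\sum_jw_j(x)\varepsilon_j\Big|^4\le L\log^2n\;E\max_iW_i^2=O\big(b^2n^{-2}\log^2n\big).\qquad\square$$

Under (iii), therefore,

$$D_0,\ D_1,\ \|z_0'\|,\ D\quad\text{have }L^4\text{ norms}\quad O\big(n^{-p}\sqrt{\log n}\big),\quad p=\tfrac25,\ \tfrac27,\ \tfrac15,\ \tfrac17, \tag{6}$$

respectively. For fixed $\eta>0$ it follows that $P(D>\eta)=O(n^{-4/7}\log^2n)$. Since $h$ and $\beta$ are bounded, this event is negligible in Theorems 4.1 and 4.3.

*Consistency.* We work on the event $D\le\eta$, with $\eta$ small and fixed. Pathwise $O$ terms have nonrandom constants. On this event

$$\hat e_\nu-e_\nu=O(D_\nu),\qquad \hat q_\nu'-q_\nu'=O(D).$$

As $D\to0$, we have $\hat F\to F$ uniformly, so every limit point of $(\hat u,\hat\alpha)$ minimizes $C$. By compactness, a small $\eta$ makes $|\beta|$ and $|h|$ as small as we wish. This holds near $t$ under (U), and on $[0,1]$ under (G).

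**LEMMA A.2 (Clipping).** *Let $v\ge\min J$ be Lipschitz on a closed interval $I\subset[0,1]$, with $\phi(v')=0$ a.e. Suppose $\hat u\le v$ at each endpoint of $I$ that lies in $(0,1)$. Then*

$$\int_{I\cap\{\hat u>v\}}\int_{v(s)}^{\hat u(s)}\hat F_x(s,x,\hat\alpha)\,dx\,ds\le0. \tag{7}$$

*In particular, $\hat u\le v$ on $I$ if $\hat F_x(s,x,\hat\alpha)>0$ whenever $v(s)<x<\hat u(s)$. The symmetric statement holds for lower barriers.*

PROOF. Replace $\hat u$ by $\min(\hat u,v)$ on $I$. The new function is admissible and its penalty is no larger. Since $\hat u$ is optimal, the integral of $\hat F$ cannot decrease. This is (7). □

### A.2. Proof of Theorem 4.1

Put $\nu=1-\bar\alpha$ and $\mu=\bar\alpha$, so that

$$\hat F(s,x,\hat\alpha)=(1-|\beta|)^2\hat e_\nu^2+\beta^2\hat e_\mu^2 .$$

By (2), $e_\nu(s,\bar u(s))=0$ for all $s$. This gives $V_1=0$ or $V=0$, respectively, and

$$A(t)=2\operatorname{diag}\big(q_\nu'(\bar u(t))^2,\ e_\mu(t,\bar u(t))^2\big).$$

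By (ii), $q_\nu'$ and $e_\mu$ are bounded away from zero on a small tube $|s-t|\le\ell$, $|x-\bar u(s)|\le\ell$. For small $\eta$ the same is true of $\hat q_\nu'$ and $\hat e_\mu$, with the same signs. Also $|\beta|\le1/2$, and $|h|\le\kappa\ell$ on $I=[t-\ell,t+\ell]$.

Comparing costs bounds the weight:

$$c\beta^2\le\beta^2\hat P_\mu(\hat u)\le\hat C(\hat u,\hat\alpha)\le\hat C(\bar u,\bar\alpha)=\hat P_\nu(\bar u)\le LD_\nu^2 .$$

Since $e_\nu(s,x)=q_\nu(x)-q_\nu(\bar u(s))$, it follows that, in the tube,

$$\tfrac12\hat F_x(s,x,\hat\alpha)=(1-|\beta|)^2\big[q_\nu(x)-q_\nu(\bar u(s))\big]\hat q_\nu'(x)+O(D_\nu).$$

The first term is $x-\bar u(s)$ times a factor of at least $c$. So $\hat F_x$ has the sign of $x-\bar u(s)$ whenever $|x-\bar u(s)|>LD_\nu$.

Apply Lemma A.2 on $I$ to the cones

$$v_\pm(s)=\bar u(s)\pm\big(LD_\nu+\kappa|s-t|\big).$$

They carry no penalty, and they enclose $\hat u$ at the ends of $I$. Hence they enclose it at $t$, and

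$$|h(t)|+|\beta|\le LD_\nu .$$

Taking expectations and using (6) gives the stated rates. These imply (a), because $(nb_0)^{-1/2}\asymp n^{-2/5}$ and $(nb_1^3)^{-1/2}\asymp n^{-2/7}$. They imply (b) and (c), because the normalizing factors are only of orders $n^{1/7}$ and $n^{1/5}$. □

### A.3. An expansion under (G)

Euler's equation gives $F_x(s,\bar u(s),\bar\alpha)=0$. By the implicit function theorem $\bar u\in C^2$. The $A_{ij}$ are therefore $C^1$, as are

$$\gamma_0(s)=\frac{2\bar\alpha^2e_0(s,\bar u(s))}{\|g\|},\qquad \gamma_1(s)=\frac{2(1-\bar\alpha)^2e_1(s,\bar u(s))}{\|g'\|}.$$

**LEMMA A.3.** *Assume* (i) *and* (G), *and put $R=D_0+D_1+D^2$. On $D\le\eta$, for each $\psi\in C^1[0,1]$,*

$$\|h\|=O(D),\qquad |\beta|+\Big|\int\psi h\Big|=O(R).$$

*Moreover, for $x-\bar u(s)=O(D)$,*

$$\hat F_x(s,x,\hat\alpha)=A_{11}(s)\big(x-\bar u(s)\big)+\gamma_1(s)z_1'(x)+O\big(R+\|z_0'\|\big). \tag{8}$$

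PROOF. With $y=x-\bar u(s)$, Taylor's formula gives

$$\hat F_x(s,x,\hat\alpha)=A_{11}y+A_{12}\beta+\sum_\nu\gamma_\nu z_\nu'(x)+O\big(D_0+D_1+(|y|+|\beta|)(|y|+|\beta|+D)\big). \tag{9}$$

Put $m=|\beta|+D$. For small $y$ with $|y|>Lm$, this expression has the sign of $y$. Clipping at $\bar u\pm Lm$ gives $\|h\|=O(m)$. Along $\hat u$, the remainder in (9) is thus $O(R_1)$, where $R_1=D_0+D_1+m^2$.

Let $\lambda(s)=\int_0^s\hat F_x(\tau,\hat u(\tau),\hat\alpha)\,d\tau$, so that $\lambda'=O(m)$. Since $\hat u$ stays in the interior of $J$, varying it by a constant gives $\lambda(1)=0$. Next vary $\hat u'$ by bounded functions supported where $\hat u'$ lies in a compact subset of $(\delta,M)$. This gives $\lambda=\phi'(\hat u')$ a.e. Thus $h'\ge\kappa$ where $\lambda>0$, and $h'\le-\kappa$ where $\lambda<0$. Consequently

$$\kappa\int|\lambda|\le\int\lambda h'=-\int\lambda'h=O(m^2).$$

The convex conjugate $\phi^*$ is $M$-Lipschitz and vanishes at 0. For almost every $s$, the function $\tau\mapsto\phi^*(\lambda(\tau))-\hat u'(s)\lambda(\tau)$ is minimal at $\tau=s$. Hence $(\phi^*\circ\lambda)'=\hat u'\lambda'$ a.e., and

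$$\int\psi\,\hat u'\lambda'=-\int\psi'\,\phi^*(\lambda)=O(m^2).$$

Insert (9) for $\lambda'$ on the left. The factor $\hat u'$ turns $z_\nu'(\hat u)$ into $(z_\nu\circ\hat u)'$, so integration by parts bounds the noise terms by $O(D_0+D_1)$. In the other terms write $\hat u'=\bar u'+h'$. The contributions of $hh'$ and $\beta h'$ are $O(m^2)$, again by parts. Replacing $\psi$ by $\psi/(\bar u'A_{11})$, we obtain

$$\int\psi\,\big(h+\beta A_{12}/A_{11}\big)=O(R_1). \tag{10}$$

Finally, subtracting the equations (2) for $\hat C$ and $C$ gives $\int(A_{12}h+A_{22}\beta)=O(R_1)$. With $\psi=A_{12}$ in (10), this yields $S\beta=O(R_1)$. Since $\beta$ is small, the term $\beta^2$ in $R_1$ can be absorbed, and $\beta=O(R)$. Then $m=O(D)$ and $R_1=O(R)$. The remaining claims follow from (9) and (10). □

### A.4. Proof of Theorem 4.3

Part 1 follows from Lemma A.3 and (6). For the other parts put $R_2=R+\|z_0'\|$, so that $ER_2=O(n^{-1/5}\sqrt{\log n})$.

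PROOF OF PART 2. Here $\gamma_1(t)=0$, so the middle term of (8) is $O(D|s-t|)$. For small $\eta$, clipping on $[0,1]$ at $\bar u\pm(LR_2+\kappa|s-t|)$ gives $|h(t)|\le LR_2$.

PROOF OF PART 3. Write $b=b_1$. With probability tending to one, $D\le\eta$ and $R_2\le\eta b$. Suppose these hold and $|h(t)|\ge b$.

Let $s_0$ maximize $|h(s)|-\kappa|s-t|/2$, and put $H=|h(s_0)|$. Then

$$H\ge|h(t)|+\tfrac\kappa2|s_0-t|,\qquad |h(s)|\le H+\tfrac\kappa2|s-s_0| .$$

Say $h(s_0)>0$, the other case being symmetric. Apply (7) on $[0,1]$ to $v=\bar u+H/2+\kappa|s-s_0|$.

The set $\{\hat u>v\}$ lies within $H/\kappa$ of $s_0$. On it, $v$ and $\hat u$ lie within $LH$ of $\bar u(t)$. Also $\int(\hat u-v)_+\ge cH^2$, because $\hat u-v$ is Lipschitz and equals $H/2$ at $s_0$. Between $v$ and $\hat u$, (8) gives $\hat F_x\ge cH+\gamma_1(s)z_1'(x)$. Integrating in $x$ and then in $s$, we get from (7)

$$0\ge cH^3-LH\sup\{|z_1(x)|:x\in J,\ |x-\bar u(t)|\le LH\}.$$

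Put $j=\lfloor H/b\rfloor$. Then $|z_1|/b^2\ge cj^2$ somewhere in a fixed union of $O(j)$ intervals of length at most $b$.

On such an interval $Q$, with left endpoint $x_0$,

$$\sup_Q\frac{|z_1|}{b^2}\le\frac{|z_1(x_0)|}{b^2}+\frac1b\int_Q\frac{|z_1'(x)|}b\,dx .$$

The Gaussian variables $z_1(x)/b^2$ and $z_1'(x)/b$ have uniformly bounded means and variances. By Jensen's inequality, the supremum is uniformly sub-Gaussian. A union bound now gives

$$\limsup_nP(|h(t)|\ge xb)\le\sum_{j\ge\lfloor x\rfloor}Lje^{-cj^4},$$

which is the stated estimate after a change of constants.

Since $\sqrt{nb^5}\asymp1/b$, the sequence $\sqrt{nb^5}\,h(t)$ is tight. If it converges in law after recentering, the centering constants are bounded. The limit then has tails $O(e^{-cx^4})$, which no nondegenerate normal law has. □

### A.5. Proof of Theorem 4.4

Put $D_*=\|z_1''\|$. We have $nb^9\to0$ and $nb^8/\log n\to\infty$. By Lemma A.1, the $L^4$ norms of $D_0$, $D_1$ and $\|z_0'\|$ are $O(b^2)$. Those of $D$ and $D_*$ are $O(\sqrt{\log n/(nb^5)})$ and $O(\sqrt{\log n/(nb^7)})$. Hence

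$$E\big[D(D+D_*)\big]=o(b^2),\qquad P(D+D_*>\eta)=o(b^2). \tag{11}$$

Define

$$\xi(s)=-\gamma_1(s)\,z_1'(\bar u(s))/A_{11}(s).$$

On $D+D_*\le\eta$ we have $\|\xi'\|\le\kappa$. For $x-\bar u(s)=O(D)$, (8) becomes

$$\hat F_x(s,x,\hat\alpha)=A_{11}(s)\big(x-\bar u(s)-\xi(s)\big)+O(R_3),\qquad R_3=R+\|z_0'\|+DD_* .$$

Clipping at $\bar u+\xi\pm LR_3$ gives $\|h-\xi\|=O(R_3)$. On the complementary event use $\|h-\xi\|\le L(1+D)$ and (11). Together with Lemma A.3, this yields

$$E|h(t)-\xi(t)|+E|\beta|=O(b^2)=o\big((nb^5)^{-1/2}\big).$$

Since $E\xi(t)=O(b^2)$, the bias bound follows.

The centered part of $z_1'(\bar u(t))$ is $b^{-3}\sum_jw_j\varepsilon_j$, where $\sum_jw_j^2\sim(b/n)\int(K_1')^2$ and $\sum_jw_j^4=O(b/n^3)$. By Lyapunov's theorem, $\sqrt{nb^5}\,(\xi(t)-E\xi(t))$ converges to a centered normal law with variance

$$\frac{\sigma^2\gamma_1(t)^2\int(K_1')^2}{A_{11}(t)^2}=\frac{(1-\bar\alpha)^2V}{A_{11}(t)^2}.\qquad\square$$

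## REFERENCES

ABDEL HAMID, H., CHATA ORTIZ, J. C., PETITTA, F. and ROSSI, J. D. (2026). Gradient constraints, Born-Infeld, and maximal surfaces via superposition of infinitely many $p$-Laplacians. arXiv:2609.28288.

EDDY, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

KNEIP, A. and GASSER, TH. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20** 1266–1305.

MARICONDA, C. and TREU, G. (2002). A comparison principle and the Lipschitz continuity for minimizers. *J. Convex Anal.* **9** 197–212.

ROMANO, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** 629–647.

SAKOE, H. and CHIBA, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoust. Speech Signal Process.* **26** 43–49.

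WANG, K. and GASSER, TH. (1997). Alignment of curves by dynamic time warping. *Ann. Statist.* **25** 1251–1276.

WANG, K. and GASSER, TH. (1999). Synchronizing sample curves nonparametrically. *Ann. Statist.* **27** 439–460.

WU, W. (2026). Sobolev-regularized objective functions for robust pairwise alignment of functional data. arXiv:2604.11990.
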